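# Sharp Limits on Reconfiguration of Open Multi-Robot Systems under Edge-Wise Distance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which reconfigurations any controller can achieve when robots in ℝ³ must keep every edge of a prescribed graph between $d_{\min}$ and $d_{\max}$ in length. As in the model of Şekercioğlu, De Carli and Dimarogonas, only neighbors are constrained. Non-neighbors may coincide, and our examples use this. We first find the exact degree at which deadlock becomes unavoidable. If the maximum degree is three and $d_{\max}>2d_{\min}$, every admissible formation can reach every other. With maximum degree four, for every ratio $d_{\max}/d_{\min}>1$, some team can never establish the two edges assigned to a joining robot, although the enlarged team has an admissible formation. We then allow all edges to be relaxed. For formations of diameter below $d_{\max}$, the relaxation needed in the worst case is $(\sqrt[3]{2}-1+o(1))\,d_{\max}$ as $d_{\max}/d_{\min}\to\infty$. For arbitrary formations and maximum degree $\Delta$, the worst case over all ratios is $\Theta(\Delta^{1/3})\,d_{\min}$.

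## I. INTRODUCTION

In an open multi-robot system, new links must be created while the existing ones are kept within range. Şekercioğlu, De Carli and Dimarogonas [1] do this with a barrier-Lyapunov controller and *prospective edges*. The upper distance bound of a prospective edge is raised to $d_{\max}+\rho_k$, and the edge is established once $\rho_k$ returns to zero. Established edges are never relaxed. Their stability proposition concerns initial errors in a sublevel set of the barrier function, and they show that $\rho_k$ vanishes once a feasibility correction becomes inactive. It is natural to ask whether a better controller could complete every reconfiguration that has an admissible target.

Known obstructions to almost-global formation control, such as [2], concern particular classes of decentralized feedback. Sufficient conditions for safe formation transitions are given in [3]. Connected reconfiguration on a grid, where the links may change, is studied in [4]. For fixed edge lengths, reachability is the subject of linkage theory [5], [6]. Distance inequalities lead instead to tensegrities [7] and to jammed packings, which can be very sparse [8]. We borrow equilibrium stresses from [7], their use in Morse theory from [9], and from [10] the idea that an almost rigid framework is trapped near its initial shape.

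A discrete relative of the problem is graph recoloring. Any two $k$-colorings of a graph can be transformed into each other using $2k-1$ colors [11], and the row and column colorings of $K_k\times K_k$ need that many [12]. Our last example is a sparse geometric version of this graph.

In this paper, we determine how far the guarantees of [1] can be extended, whatever the controller.

- For maximum degree three and $d_{\max}>2d_{\min}$, established edges never need relaxing (Proposition 1). For maximum degree four this fails at every ratio $d_{\max}/d_{\min}$, on an open set of initial positions (Proposition 2).
- Relaxing all edges by $O(\Delta^{1/3})\,d_{\min}$ always suffices, whatever the team size and the range (Proposition 3). This dependence on $\Delta$ is optimal.
- For formations of diameter below $d_{\max}$, the range must in the worst case be multiplied by $\sqrt[3]2+o(1)$ as $d_{\max}/d_{\min}\to\infty$, and this is enough (Proposition 4).

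To our knowledge, neither the degree threshold nor these bounds were known. The positive results provide centrally planned motions, not distributed feedback laws.

*Notation:* $|\cdot|$ is the Euclidean norm and $e_1,e_2,e_3$ is the standard basis. We write $f\asymp g$ when $f/g$ lies between two positive constants. A *trivial displacement* of points $P$ has the form $u_P=v+\Omega\times P$, with $v,\Omega\in\mathbb R^3$.

## II. MODEL AND PROBLEM FORMULATION

The robots obey $\ddot x_i=\mathsf u_i$, with positions $x_i\in\mathbb R^3$ and control inputs $\mathsf u_i$.

### A. Interaction topology and inter-robot constraints

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph. We choose units so that $d_{\min}=1$, and write $R=d_{\max}>1$. Given relaxations $\rho_{ij}\ge0$, define

$$\mathcal I_\rho=\{x:\ 1<|x_i-x_j|<R+\rho_{ij}\ \text{ for all } (i,j)\in\mathcal E\}.\tag{1}$$

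The elements of $\mathcal I_0$ are the *admissible formations*. These are the constraint sets of [1]. They impose nothing on non-neighbors.

### B. Problem formulation

Every trajectory that respects (1) is a continuous path in $\mathcal I_\rho$. Conversely, $\mathcal I_\rho$ is open, so any path in it can be smoothed and followed from rest to rest. We therefore ask when $\mathcal I_0$ is path-connected, and how large the following quantity can be when it is not.

**Definition 1.** For $x,y\in\mathcal I_0$, the *required relaxation* $\rho^*(\mathcal G;x,y)$ is the infimum of the numbers $\rho\geq 0$ such that a path in $\mathcal I_\rho$ joins $x$ to $y$ when every edge is relaxed by $\rho$.

We use four classical facts about ℝ³ [13].

- *Helly:* finitely many convex sets have a common point if every four of them do.
- *Jung:* a set of diameter $D$ lies in a ball of diameter $\sqrt{3/2}\,D$.
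- *Isodiametric inequality:* a set of diameter $D$ has volume at most $\pi D^3/6$.
- *Cauchy–Dehn:* a displacement of the vertices of a regular octahedron that preserves all edge lengths to first order is trivial.

## III. MOTION AND TEAM DESIGN

### A. Relocating one robot

Call a configuration *$\Lambda$-valid* if all its edge lengths lie in $(1,\Lambda]$.

**Lemma 1.** Two $\Lambda$-valid configurations that differ in the position of one robot are joined by a path of $(\Lambda+4)$-valid configurations.

*Proof.* Take a plane through the two positions of the robot, with unit normal $\nu$. Translate by $2\nu$ the other robots that lie on the plane or on its positive side, and by $-2\nu$ those on its negative side. No distance decreases, and none increases by more than 4.

Now move the robot along the segment to its new position. It stays at distance at least 2 from all others, and its edge lengths are convex along the segment. Finally undo the translations. This is the first step for the second configuration, run backwards. ∎

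### B. Cables and ties

The rest of this section builds the team used in Proposition 2. Fix $R>1$, let $m$ be a large integer, and put $\eta=m^{-20}$. Asymptotic notation in this construction refers to $m\to\infty$, with constants depending only on $R$. We name robots by their reference positions, and $u_P$ is the displacement of robot $P$ from that position.

A *cable* between $P$ and $Q$ is a path of $\ell$ edges, equally spaced on the segment $PQ$. Its *slack* is $\ell R-|P-Q|$. Whenever its ends are at distance at most $\ell R$,

$$\frac{P-Q}{|P-Q|}\cdot(u_P-u_Q)\le\text{slack}.\tag{2}$$

This holds for displacements of any size. We call the left side the *functional* of the cable. It vanishes on trivial displacements.

A cable has small slack only if its length is close to a multiple of $R$. The next lemma removes this restriction.

**Lemma 2.** Let $|P-A|\asymp|P-A'|\asymp m$, with the angle $APA'$ bounded away from $0$ and $\pi$. There is a network of $O(1)$ cables, called a *tie from $P$ to $A$*, with these properties.

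1. Its junctions have degree three and exactly one cable ends at $P$. The cables ending at $A$ or $A'$ have $\asymp m$ edges. All reference edge lengths lie in $(1,R)$.
2. A nonnegative combination $T$ of its functionals involves only $u_P,u_A,u_{A'}$. The coefficients of $T$ differ by $o(1)$ from those of $\frac{P-A}{|P-A|}\cdot(u_P-u_A)$.
3. The inequalities (2) imply $T(u)\le O(\eta)$.

*Proof.* Work in the plane $PAA'$. Let $A_j=A$ for odd $j$ and $A_j=A'$ for even $j$. Put $s=\lfloor\sqrt m\rfloor$ and $Q_0=P$.

For $j=1,\dots,80$, place $Q_j$ at distance $sR-\eta$ from $Q_{j-1}$. Its direction is that of $A_j$, turned by an angle $\varphi$ toward $A_{j+1}$. By the law of cosines, this turn increases $|Q_j-A_j|$ by $\asymp s\varphi^2$. Hence some $0<\varphi=O(m^{-1/4})$ gives $|Q_j-A_j|\in R\mathbb Z-\eta$. Join $Q_j$ to $Q_{j-1}$ and to $A_j$ by cables of slack $\eta$. Finally, join $Q_{80}$ to $Q_{81}:=A_{81}$ by a cable with slack in $(0,R]$. Property 1 holds for large $m$.

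The points $Q_1,\dots,Q_{80}$ lie within $O(\sqrt m)$ of $P$. So at $Q_j$, the angle between the directions to $A_j$ and to $Q_{j+1}$ is bounded away from $0$ and $\pi$. The vector $Q_j-Q_{j-1}$ lies between these directions, at angle $O(m^{-1/4})$ from the first. A tension $t_j$ in $Q_{j-1}Q_j$ is therefore balanced at $Q_j$ by a tension $(1+o(1))t_j$ in $Q_jA_j$ and a positive tension $t_{j+1}=O(m^{-1/4})t_j$ in $Q_jQ_{j+1}$.

Start from $t_1=1$, and let $T$ be the sum of the functionals weighted by these tensions. The junction displacements cancel, which gives property 2. Since $t_{81}=O(m^{-20})$, the weighted slacks sum to $O(\eta)$. ∎

### C. A team of maximum degree four

*1) Anchors.* Let $L=(mR-\eta)/\sqrt2$. Place six anchors at $\pm Le_1,\pm Le_2,\pm Le_3$. Join them by twelve cables of slack $\eta$ along the edges of this octahedron.

*2) Masts.* For each of the four vectors $\sigma=(\pm1,\pm1,1)$, put $e=\sigma/\sqrt3$. Let $p_1,p_2$ be the projections of $\sigma_1e_1,\sigma_2e_2$ onto $e^\perp$. They make an angle of $120^\circ$.

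The *mast* of $\sigma$ is a path $P_0,\dots,P_n$ with $n=\lfloor4\sqrt3L\rfloor$ edges of length $1+\eta$. It lies in the plane spanned by $e$ and $p_1+p_2$. At every interior vertex it turns toward $p_1+p_2$ by the angle $\beta=m^{-2}$. Its ends lie on the line $\mathbb Re$, symmetrically about the origin.

Since $n^2\beta=O(1)$, the mast stays within $O(1)$ of this line, and $P_0,P_n$ are within $O(1)$ of $-2L\sigma,2L\sigma$. Its unit edge directions $\tau_i$, from $P_{i-1}$ to $P_i$, equal $e+O(1/m)$.

*3) Ties.* Tie each interior mast vertex to the anchors $\sigma_1Le_1$ and $\sigma_2Le_2$. Tie each mast end to its three nearest anchors. In each case one of the other anchors serves as $A'$ in Lemma 2, with uniform constants. Every mast vertex now has degree four. Only the anchors, each with $O(m)$ cables, have larger degree.

*4) Splitting the anchors.* Choose $h=O(\log m)$ so that $2^h$ exceeds the number of quadruples of cables at any anchor. For each cable $c$ ending at an anchor $A$, let $w_c$ be its vertex $h$ edges before $A$.

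Replace those $h$ edges by a tree rooted at $w_c$, in which each vertex has at most two children. All leaves are at depth $h$, and there is one leaf for each quadruple of cables at $A$ that contains $c$. Place the vertices of depth $j$ at the position of the $j$th removed vertex. For each quadruple, identify its four leaves into one robot, located at $A$.

The resulting graph $\mathcal G_m$ is connected and has maximum degree four. Its reference configuration is admissible. The anchors are no longer robots, but their effect survives.

**Lemma 3.** In every admissible formation of $\mathcal G_m$, positions can be assigned to the six anchors so that (2) holds for every original cable.

*Proof.* For an anchor $A$, take the balls of radius $hR$ around the current positions of the robots $w_c$. Any four of them contain the robot of the corresponding quadruple. By Helly's theorem they have a common point, which we assign to $A$. The ends of each original cable of $\ell$ edges are then at distance at most $\ell R$. ∎

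## IV. REACHABILITY ANALYSIS

### A. Maximum degree three

**Proposition 1.** If $\mathcal G$ has maximum degree at most three and $R>2$, then any two points of $\mathcal I_\rho$ are joined by a path in $\mathcal I_\rho$. This holds for all $\rho_{ij}\ge0$, including $\rho=0$.

*Proof.* Let $x,y\in\mathcal I_\rho$. Choose $a>1$ and $b_{ij}\in(2a,R+\rho_{ij})$ so that edge $(i,j)$ has length in $[a,b_{ij}]$ in both configurations. Choose smooth functions $w_{ij}\geq 0$ on $(0,\infty)$ that vanish on $[a^2,b_{ij}^2]$, have negative derivative below this interval and positive derivative above it, and tend to infinity at $0$ and $\infty$. Set

$$W(z)=\sum_{(i,j)\in\mathcal E}w_{ij}(d_{ij}^2),\qquad d_{ij}=|z_i-z_j|.$$

We claim that the Hessian of $W$ has at least two negative eigenvalues at every critical point $z$ with $W(z)>0$.

Put $\omega_{ij}=w'_{ij}(d_{ij}^2)$. Call an edge *short* if $\omega_{ij}<0$, *long* if $\omega_{ij}>0$, and *stressed* in either case. Short edges have $d_{ij}<a$ and long edges have $d_{ij}>2a$. Criticality means $\sum_j\omega_{ij}(z_i-z_j)=0$ for every $i$. Equivalently,

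$$\sum_{(i,j)\in\mathcal E}\omega_{ij}\,q_{ij}(u)=0\quad\text{for all }u,\qquad q_{ij}(u):=(z_i-z_j)\cdot(u_i-u_j).\tag{3}$$

Some edge is stressed, so taking $u=z$ shows that some edge is long. The Hessian form is

$$2\sum\omega_{ij}|u_i-u_j|^2+4\sum w''_{ij}(d_{ij}^2)\,q_{ij}(u)^2,$$

and unstressed edges contribute nothing to it.

Let $D_i=\sum_j\omega_{ij}$ and $\mathcal S=\{i:D_i<0\}$. At $i\in\mathcal S$, the stressed edge vectors are linearly dependent, and there are at most three of them. They therefore have a common unit normal. Displacing only robot $i$ along this normal gives the Hessian value $2D_i<0$. If two robots of $\mathcal S$ are not joined by a stressed edge, their displacements span a negative definite plane, as claimed.

Suppose instead that any two robots of $\mathcal S$ are joined by a stressed edge. By the triangle inequality, being equal or joined by a short edge is an equivalence relation on $\mathcal S$. Choose a representative of each class. For $i\in\mathcal S$ let $u_i$ be the position of its representative, so that $|u_i-z_i|<a$. For $i\notin\mathcal S$ let $u_i=z_i$.

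Let $k_{ij}\in\{0,1,2\}$ count the ends of an edge that lie outside $\mathcal S$. On a short edge, $q_{ij}=0$ if $k_{ij}=0$, and $q_{ij}\le 2a^2$ otherwise. In both cases $q_{ij}\le2a^2k_{ij}$. On a long edge,

$$q_{ij}\ge d_{ij}\bigl(d_{ij}-(2-k_{ij})a\bigr)>2a^2k_{ij}.$$

Since a long edge exists, (3) gives

$$0>2a^2\sum\omega_{ij}k_{ij}=2a^2\sum_{i\notin\mathcal S}D_i\ge0.$$

This contradiction proves the claim.

Now work modulo translations. The domain of $W$ is the complement of finitely many subspaces of codimension three, so it is connected. The function $W$ is proper on it. Choose regular values $0<c<C$ such that $\{W\le c\}\subset\mathcal I_\rho$ and $\{W\le C\}$ contains a path from $x$ to $y$.

A $C^2$-small perturbation, supported in $\{c<W<C\}$, makes $W$ a Morse function there. By the claim and compactness, all its critical points in that region have index at least two. Hence $\{W\le C\}$ is obtained from $\{W\le c\}$, up to homotopy, by attaching cells of dimension at least two [14, §3]. Such cells do not merge path components. As $W(x)=W(y)=0$, the two configurations are joined within $\{W\le c\}$. ∎

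To apply this to [1], include the prospective edges in $\mathcal G$ and relax only those. The team can then reach any admissible target. Once it rests there, the relaxation law of [1] gives $\dot\rho_k\le-\min\{c_\rho,\lambda_\rho(d_{\max}-d_k)\}<0$ until $\rho_k=0$, where $c_\rho,\lambda_\rho$ are its gains and $d_k$ is the edge length. The ratio $1.65/0.45$ used in the simulations of [1] satisfies $R>2$.

Some condition on $R$ is needed. Four coplanar points always determine an angle of at least $90^\circ$. So for $R\le\sqrt2$ an admissible $K_4$ is never coplanar, and it cannot reach its mirror image.

### B. Maximum degree four

We first show that the linearized constraints of $\mathcal G_m$ leave almost no freedom. The *functional* of a mast edge is $-\tau_i\cdot(u_{P_i}-u_{P_{i-1}})$.

**Lemma 4.** Let $m$ be large, and let $u$ be a displacement of the anchors and mast vertices. Suppose that the functionals of the twelve octahedron cables, of all ties and of all mast edges are at most $\zeta>0$. Then, after subtracting a trivial displacement, $|u_P|=O(m^4\zeta)$ at every mast vertex.

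*Proof.* *Step 1: a fixed framework.* Consider the fourteen points $\pm e_k$ and $2\sigma$, where $\sigma\in\{\pm1\}^3$. Take the first-order elongations of the twelve octahedron edges and of the 24 segments from $2\sigma$ to $\sigma_ke_k$. Take also the first-order shortenings of the four diagonals from $-2\sigma$ to $2\sigma$.

Give the diagonals stress $-5/4$ and all other members stress $1$. This is an equilibrium. At $e_1$ the forces are $4e_1$ and $-4e_1$, and at $2\sigma$ they are $-5\sigma$ and $5\sigma$. Thus a strictly positive combination of the forty functionals vanishes identically.

If all forty are nonpositive, they are therefore all zero. The displacement is then trivial, because the octahedron is rigid and each point $2\sigma$ is attached to it in three independent directions. By compactness, there is $\kappa>0$ such that the largest of the forty functionals is at least $\kappa$ times the distance to the trivial displacements.

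*Step 2: a mast acts as a diagonal.* Fix a mast and write $u_i=u_{P_i}$. Let $T_i,T_i'$ be the functionals of the two ties at $P_i$, and let $\nu_i,\nu_i'$ be the coefficients of $u_i$ in them. Up to $o(1)$, the projections of $\nu_i,\nu_i'$ onto $e^\perp$ are multiples of $-p_1,-p_2$ with factors $\asymp1$. So $\nu_i,\nu_i'$ form a uniformly nondegenerate basis together with either $\tau_i$ or $\tau_{i+1}$.

The vector $\tau_i-\tau_{i+1}$ has length $\asymp\beta$ and, up to $o(1)$, the direction of $-(p_1+p_2)$. Starting from $S_1=1$, we can therefore solve

$$S_i\tau_i-S_{i+1}\tau_{i+1}=a_i\nu_i+a_i'\nu_i'$$

with positive $a_i,a_i'\asymp\beta S_i$ and $S_{i+1}=(1+O(\beta))S_i$. Since $n\beta=O(1/m)$, every $S_i$ is $1+o(1)$. Define

$$M(u)=-\sum_{i=1}^nS_i\,\tau_i\cdot(u_i-u_{i-1})+\sum_{i=1}^{n-1}\bigl(a_iT_i(u)+a_i'T_i'(u)\bigr).\tag{4}$$

The interior displacements cancel. The remaining coefficients, at the mast ends and the anchors, differ by $o(1)$ from those of $e\cdot(u_0-u_n)$. By hypothesis, $M(u)\le O(m\zeta)$.

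*Step 3: anchors and mast ends.* Subtract a trivial displacement so that $u$, restricted to these fourteen points, is orthogonal to all trivial displacements. This changes no functional. Let $U$ be the norm of the restriction.

After scaling by $1/L$, the fourteen points converge to those of Step 1. The functionals of the octahedron cables, those of the end ties and the four sums (4) converge to the forty functionals there. Hence $(\kappa-o(1))U\le O(m\zeta)$, so $U=O(m\zeta)$.

*Step 4: interior vertices.* We now have $M(u)\ge-O(m\zeta)$. In (4), every functional is at most $\zeta$, every weight is at least a constant times $\beta$, and the weights sum to $O(m)$. So every functional in (4) has absolute value $O(m^3\zeta)$.

In particular, $\nu_i\cdot u_i$ and $\nu_i'\cdot u_i$ are $O(m^3\zeta)$. Writing $\xi_i=|\tau_i\cdot u_i|$, we obtain $\xi_1=O(m^3\zeta)$ and

$$|u_i|=O(\xi_i+m^3\zeta),\qquad \xi_{i+1}\le\xi_i+\beta|u_i|+O(m^3\zeta).$$

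As $n=O(m)$ and $n\beta=o(1)$, iteration gives $|u_i|=O(m^4\zeta)$. ∎

**Proposition 2.** For every $R>1$ there are a connected graph of maximum degree four, two of its robots $i,j$, and a nonempty open set of admissible formations with the following properties.

1. Along every path in $\mathcal I_0$ that starts in this set, $|x_i-x_j|>2R$.
2. Adding a robot adjacent to $i$ and $j$ gives a graph of maximum degree four that has an admissible formation.

Consequently, no controller that preserves the established edges can admit a joining robot whose prospective neighbors are $i$ and $j$.

*Proof.* Take $\mathcal G_m$ with $m$ large. For a formation $z$, let $\epsilon(z)$ be the Euclidean distance between the vector of its mast positions and the reference vector, minimized over rigid motions of $z$. This is a continuous function of $z$.

Let $z$ be admissible, and apply a minimizing rigid motion. The displacement $u$ of the mast vertices then has norm $\epsilon$. By minimality it is orthogonal to all trivial displacements.

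Position the anchors by Lemma 3. The octahedron and tie functionals are then at most $O(\eta)$. For a mast edge, squaring $|(1+\eta)\tau_i+u_i-u_{i-1}|>1$ gives

$$-\tau_i\cdot(u_i-u_{i-1})\le\eta+\tfrac12|u_i-u_{i-1}|^2.$$

So Lemma 4 applies with $\zeta=O(\eta+\epsilon^2)$. There are $O(m)$ mast vertices, and subtracting a trivial displacement cannot reduce the norm of $u$. Hence

$$\epsilon\le O(m^5)\,(m^{-20}+\epsilon^2).$$

For large $m$ this excludes the value $\epsilon=m^{-10}$. Therefore $\epsilon<m^{-10}$ on the whole component of $\mathcal I_0$ that contains the reference formation. This component is open.

Let $i$ and $j$ be cable robots adjacent to the two ends of one mast. They have degree two, and on this component they stay at distance $4\sqrt3L-O(1)>2R$. This proves property 1.

The enlarged graph is connected, has maximum degree four, and has a vertex of degree two. Coloring greedily, in order of decreasing graph distance from that vertex, uses at most four colors. Place the color classes at the vertices of a regular tetrahedron of side $(1+R)/2$. This proves property 2. ∎

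Proposition 2 does not contradict the sublevel-set statement of [1]. It shows that the statement cannot be extended to almost-global convergence, or to the establishment of every feasible assignment of prospective edges, by changing the controller or by assuming a larger range.

### C. The size of the required relaxation

From degree four on, established edges must sometimes be relaxed. We now determine by how much. Constants in this subsection do not depend on $R$.

**Proposition 3.** Let $\mathcal G$ have chromatic number $\chi$ and maximum degree $\Delta\geq1$. For all admissible $x,y$,

$$\rho^*(\mathcal G;x,y)\le15\lceil\chi^{1/3}\rceil=O\bigl(\min\{\Delta^{1/3},R\}\bigr).$$

*Proof.* Put $K=\lceil\chi^{1/3}\rceil$ and take a proper coloring $c_i\in\{0,\dots,K-1\}^3$. Let $\pi_i(p)$ be a point of $2c_i+2K\mathbb Z^3$ nearest to $p+(K+2)e_1$. Two neighbors that sit on their own lattices are at distance at least 2.

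Relocate the robots from $x_i$ to $\pi_i(x_i)$ one at a time, in order of decreasing first coordinate. The first coordinate of a relocated robot exceeds that of every robot not yet relocated by at least 2. So all edges remain longer than 1. The same procedure applies to $y$.

Between these two lattice configurations, relocate the robots one at a time to $\pi_i((1-t)x_i+ty_i)$, as $t$ runs through a fine subdivision of $[0,1]$. Edges of $(1-t)x+ty$ are shorter than $R$, and $|\pi_i(p)-p|\le3K+2$. So every configuration used is $(R+6K+5)$-valid. Lemma 1 gives $\rho^*\le6K+9\le15K$.

Finally, $\chi\le\Delta+1$. Also, the coordinatewise residue of $\lfloor2x_i\rfloor$ modulo $\lceil2R\rceil+1$ is a proper coloring, because neighbors with the same residue would lie in one cube of side $1/2$. Hence $\chi=O(R^3)$. ∎

The constant can be found exactly for *single-hop* formations, meaning those of diameter less than $R$.

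**Proposition 4.** Let $R$ be large.

1. For every graph and all admissible single-hop formations $x,y$,
$$\rho^*(\mathcal G;x,y)\le(\sqrt[3]2-1)R+O(\sqrt R).$$
2. For every $\lambda\in(1,\sqrt[3]2)$ and $R\ge R_0(\lambda)$, there are a connected graph with at most $C_\lambda R^3$ robots and admissible single-hop formations $x,y$ with $\rho^*(\mathcal G;x,y)\ge(\lambda-1)R$.

*Proof of 1.* Put $s=\sqrt R$. For $v\in\mathbb Z^3$, call $sv+[0,s)^3$ a *cell* and $(s+2)v+[0,s)^3$ its *slot*. Distinct slots are at distance at least 2. By the isodiametric inequality, a set of diameter at most $R$ meets at most

$$n_0=\frac\pi6\,\frac{(R+2\sqrt3s)^3}{s^3}\tag{5}$$

cells. For a suitable constant $C$, the ball $\mathcal B$ of diameter $\sqrt[3]2R+C\sqrt R$ about the origin contains more than $2n_0$ slots.

By Jung's theorem we may translate $x$ and $y$ into the concentric ball of diameter $\sqrt{3/2}\,R<\sqrt[3]2R$. Starting from $x$, translate the robots of each cell $v$ by $tv$, for $0\le t\le2$. No coordinate difference decreases in absolute value, and all robots stay in $\mathcal B$. The content of each cell, which we call an *$x$-group*, now lies in its slot. Define the $y$-groups and their slots in the same way.

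Assign to each $y$-group its own temporary slot in $\mathcal B$ that holds no $x$-group. Relocate the robots, one at a time, to their places in these translated $y$-groups. Two neighbors in the same slot are at their distance in $x$ or in $y$. Two in different slots are at distance at least 2. So all edges stay longer than 1.

Next, transfer each $y$-group to its final slot, robot by robot, after first transferring any other occupant of that slot to an empty one. Then reverse the spreading motion of $y$. All the configurations listed lie in $\mathcal B$, so Lemma 1 gives the bound.

*Proof of 2.* Let $k(R)$ be the largest number of points with all pairwise distances in $(1,R)$. A cube of side $s$ holds at best $(\delta+o(1))s^3$ points at pairwise distances above 1, where $\delta>0$ is the optimal number density of sphere packings. The count (5) bounds $k(R)$ from above, and filling the slots of a ball bounds it from below. Together they give

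$$k(R)=(\pi\delta/6+o(1))R^3.\tag{6}$$

Put $k=k(R)$, and let $p_1,\dots,p_k$ be such a set of points. Choose $\epsilon\in(0,1/4)$ with

$$\lambda^3<2(1-\epsilon)(1-2\epsilon)^3.\tag{7}$$

By (6), there is $H=H(\epsilon)$ such that a set of diameter at most $3R$ contains at most $Hk$ points at pairwise distances above $\epsilon$.

*The team.* We choose $\mathcal V\subset\{1,\dots,k\}^2$ with the following property:

(∗) any $\epsilon k$ or more rows and any $\epsilon k$ or more columns share more than $Hk$ elements of $\mathcal V$.

To do so, include each pair independently with probability $D/k$, where $\epsilon^2D=\max\{16,2H+2\}$. By the Chernoff bound, (∗) fails with probability at most $4^k\exp(-\epsilon^2Dk/8)=o(1)$. By Markov's inequality, we may also require that $\mathcal V$ has at most $2Dk$ elements.

Two robots are neighbors if they differ in both row and column. Put $x_{(r,c)}=p_r$ and $y_{(r,c)}=p_c$. Both formations are admissible and single-hop. By (∗), any two robots have a common neighbor.

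Suppose that a path from $x$ to $y$ keeps all edge lengths in $(1,\lambda R)$. The team then always has diameter below $3R$. At a given time, call a row or column *marked* if two of its robots are at distance at most $\epsilon$.

*Almost all rows or almost all columns are marked.* The robots whose row and column are both unmarked are pairwise more than $\epsilon$ apart. So there are at most $Hk$ of them. By (∗), more than $(1-\epsilon)k$ rows are marked, or more than $(1-\epsilon)k$ columns are marked.

*These alternatives exclude each other.* Choose a close pair in each marked row and each marked column. Any two of these pairs are joined by an edge. For two rows, pick robots in different columns, and symmetrically for two columns. For row $r$ and column $c$, pick a robot outside column $c$ from the first pair, and a robot outside row $r$ from the second.

Taking one point from each pair thus gives points with pairwise distances in $(1-2\epsilon,\lambda R+2\epsilon)$. By (6) and (7), the total number of marked rows and columns is at most

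$$k\!\left(\frac{\lambda R+2\epsilon}{1-2\epsilon}\right)<2(1-\epsilon)k.$$

*Conclusion.* Each alternative holds on a closed set of times, and these two sets partition the time interval. In $x$ no column is marked, and in $y$ no row is marked, so both sets are nonempty. This contradicts the connectedness of the interval. ∎

Take $\lambda=1.2$ and $R=c\Delta^{1/3}$ in part 2, with $c$ a small constant and $\Delta$ large. The team has at most $\Delta$ robots, so its maximum degree is at most $\Delta$, and it needs $\rho^*\ge0.2\,c\,\Delta^{1/3}$. Hence neither $\Delta^{1/3}$ nor $R$ in Proposition 3 can be replaced by a function of smaller order.

## V. CONCLUSIONS

Under the edge-wise constraints of [1], and for $d_{\max}>2d_{\min}$, relaxing only the prospective edges suffices for all teams exactly up to maximum degree three. From degree four on, no range rules out deadlock, so a formation manager must restrict its assignments, drop edges, or relax established ones. In the last case, the worst-case reserve over all ratios is $\Theta(\Delta^{1/3})\,d_{\min}$. For single-hop formations it tends to the fraction $\sqrt[3]2-1\approx26\%$ of the range as $d_{\max}/d_{\min}$ grows.

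Two constants remain undetermined. One is the critical ratio for degree three, which lies between $\sqrt2$ and $2$. The other is the analogue of $\sqrt[3]2$ for formations of arbitrary diameter, which is finite by Proposition 3.
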